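# How Many Momentum Buffers Does Adam Need? Dynamic Regret from Moving Averages Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

On each coordinate, clipped Adam computes a bounded update from one moving average of the gradients and from their magnitudes. Against comparators of path length $P$, its known dynamic regret is $O(P^{1/3}T^{2/3})$, whereas the optimal rate is $\sqrt{PT}$. We ask what the best bounded update rule can achieve from a given set of moving averages. Up to logarithmic factors, the answer is an explicit function of the gaps between their discount factors. With $k$ well-chosen averages, the regret is $P^{1-e_k}T^{e_k}$, where $e_k=2^k/(2^{k+1}-1)$, and no other $k$ weighted sums of the gradients do better. Thus the exponent $2/3$ is tight for clipped Adam, a second momentum buffer lowers it to $4/7$, and about $\log_2\log T$ buffers are necessary and sufficient for $\widetilde O(\sqrt{PT})$. When $P$ is unknown, the required number is $\Theta(\log T/\log\log T)$. One rule attains all the upper bounds: follow the fastest buffer that stands out from its noise.

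## 1 Introduction

Consider an optimizer that minimizes $F:\mathbb R^d\to\mathbb R$ through steps $\mathbf w_{t+1}=\mathbf w_t+\boldsymbol\Delta_t$. Cutkosky et al. (2023) showed that if an online learner picks the increments $\boldsymbol\Delta_t$, then its dynamic regret controls the decrease of $F$. Ahn et al. (2024) identified the learner behind Adam (Kingma and Ba, 2015) as a discounted form of Follow-the-Regularized-Leader (FTRL). For a coordinate with gradients $v_1,v_2,\dots$ and updates confined to $[-1,1]$, this learner plays

$$
\Delta_t=-\operatorname{clip}_1\left(\alpha_t\frac{\sum_{s\le t}\beta^{t-s}v_s}{\sqrt{\sum_{s\le t}(\tilde\beta^{\,t-s}v_s)^2}}\right).\tag{1.1}
$$

With $\tilde\beta=\beta$ tuned, they prove a dynamic regret of $O(P^{1/3}T^{2/3})$. They also show that the regret becomes linear if either the momentum or the discounting is removed.

Projected gradient descent attains the better rate $\sqrt{PT}$ (Zinkevich, 2003), but it writes each projection back into its state. The momentum buffer in (1.1) is a linear filter of the gradients, and clipping touches only the output. Optimizers with several momentum buffers, such as AggMo (Lucas et al., 2019) and AdEMAMix (Pagliardini et al., 2024), also filter the gradients linearly. This suggests a question:

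> *Given a set of discount factors, how small a dynamic regret can any bounded function of the corresponding momentum buffers achieve?*

### 1.1 Our Approach and Main Results

We fix the buffers and optimize over the rule that reads them. As in Adam, everything is coordinate-wise.

- (Section 2.) We assign a number $\Gamma(T,P)$ to each set of discount factors. We also introduce the **nested gate**, an update rule with no state besides the buffers.
- (Section 3.) The nested gate has regret $\widetilde O(\Gamma)$ for all $P$ at once (Theorem 3.1). This is optimal even with free access to second moments (Theorem 3.2). Well-spaced moving averages are moreover optimal among all linear summaries of the gradients (Theorem 3.3). The resulting rates, up to logarithms, are as follows.

| Buffers | $1$ | $2$ | $3$ | $k$ |
|---|---|---|---|---|
| Regret, $P$ known | $P^{1/3}T^{2/3}$ | $P^{3/7}T^{4/7}$ | $P^{7/15}T^{8/15}$ | $P^{1-e_k}T^{e_k}$ |
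| Worst ratio to $\sqrt{PT}$, $P$ unknown | $T^{1/4}$ | $T^{1/6}$ | $T^{1/8}$ | $T^{1/(2k+2)}$ |

- (Section 4.) We turn the upper bound into a guarantee for the corresponding optimizer.

## 2 Learners Built on Momentum Buffers

### 2.1 The Setting

In round $t=1,\dots,T$, the learner plays $\Delta_{t-1}\in[-1,1]$ and then observes $v_t\in[-1,1]$. Its dynamic regret against $u_0,\dots,u_{T-1}\in[-1,1]$ is

$$
R_T(u_{0:T-1})=\sum_{t=1}^Tv_t(\Delta_{t-1}-u_{t-1}).
$$

Let $\mathcal R(T,P)$ be its supremum over all losses and all comparators with path length $\sum_t|u_t-u_{t-1}|\le P$. Throughout, $T\ge3$, $1\le P\le T$, $k\ge1$ and $\ell=\ln T$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

Given discount factors $0\le\beta_1\le\dots\le\beta_k\le1$, define the **buffers** and their **time scales** by

$$
\mathbf m_t[j]=\sum_{s\le t}\beta_j^{t-s}v_s,\qquad n_j=\frac1{1-\beta_j}.
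$$

We set $n_0=1$ and $n_{k+1}=\infty$.

**Definition 2.1.** An **Adam-type learner** plays
$$\Delta_t=\pi_t(\mathbf m_t;|v_1|,\dots,|v_t|)\in[-1,1].$$
It has *sensitivity* $\Lambda\ge1$ if each $\pi_t(\,\cdot\,;1,\dots,1)$ is $\Lambda$-Lipschitz in the maximum norm.

Second moments are functions of the magnitudes, so they do not count as buffers. Learning-rate schedules and bias corrections are absorbed in $\pi_t$. For instance, (1.1) has $k=1$ and $\Lambda=\max\{1,\max_t\alpha_t\}$, whatever $\tilde\beta$ is. Our bounds depend on $\Lambda$ only through its logarithm.

The second class gives up the magnitudes, but allows arbitrary weights and needs no continuity.

**Definition 2.2.** A **$k$-sum learner** plays $\Delta_t=\pi_t(W_tv_{1:t})\in[-1,1]$. Here the matrices $W_t\in\mathbb R^{k\times t}$ and the Borel functions $\pi_t$ are fixed in advance.

This covers sliding windows, periodic restarts, scheduled discount factors and cascaded averages.

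### 2.2 The Cost of a Gap Between Time Scales

The following heuristic predicts the answer. Suppose that after a change point, the gradients have unit noise and a mean of size $1/\sqrt{n_j}$. Buffers $1,\dots,j$ average too few gradients to see this mean. Buffers $j+1,\dots,k$ are dominated by older gradients for about $n_{j+1}$ rounds. So each change should cost about $n_{j+1}/\sqrt{n_j}$, until either the path length or the horizon runs out. We therefore define

$$
\boxed{\;\Gamma(T,P)=\max_{0\le j\le k}\frac{\min\{T,\;Pn_{j+1}\}}{\sqrt{n_j}}\;}
$$

For one buffer, $\Gamma$ is the larger of $\min\{T,P/(1-\beta)\}$ and $T\sqrt{1-\beta}$. These correspond to the two main terms in Theorem 3.2 of Ahn et al. (2024). Their two failing baselines are the cases $\beta=0$ and $\beta=1$, and both give $\Gamma=T$.

### 2.3 The Nested Gate

First discard redundant buffers. Scan the time scales in $[2\ell,T]$ in increasing order. Retain the first, and then each one that is at least $2500$ times the last one retained. Relabel the retained buffers $1,\dots,r$, and set

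$$
\theta_j=20\sqrt{\ell n_j},\qquad a_j(z)=\varphi(z/\theta_j),\qquad 
\varphi(x)=\min\left\{1,\ \log_T\frac{T+T^{(6x-3)_+}}{T+1}\right\}.
$$

The gate $a_j$ is a smoothed ramp, equal to $0$ below $\theta_j/2$ and to $1$ above $\theta_j$. Starting from $f_{r+1}=0$, define for $\mathbf x\in\mathbb R^r$

$$
f_j(\mathbf x)=a_j(x_j)-a_j(-x_j)+\bigl(1-a_j(x_j)-a_j(-x_j)\bigr)f_{j+1}(\mathbf x).\tag{2.1}
$$

The **nested gate** plays $\Delta_t=-f_1(\mathbf m_t)$. In words, a buffer well above its noise level decides the update, and a buffer within its noise level defers to the next slower one. We have not optimized the constants.

### 2.4 Comparison with Previous Approaches

- **FTRL in changing environments.** Jacobsen and Cutkosky (2022) show that undiscounted FTRL can have linear dynamic regret. Mhaisen and Iosifidis (2025) recover the optimal rate by pruning the gradient sum, and they trace the failure to a state that is decoupled from the iterates. Our state is fully decoupled, and our results determine what this costs coordinate-wise. Xie et al. (2026) extend the discounted-to-dynamic conversion of Ahn et al. to curved losses and to Adam with $\tilde\beta\ne\beta$, still with one momentum buffer.
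- **Gates on discounted sums.** The idea that a gate with an exponentially flat foot can bet at almost no risk is due to Kapralov and Panigrahy (2011), who also chain such gates over time scales. Building on it, Yang et al. (2025) bound the discounted regret for many discount factors at once. Their gates are driven by the differences in loss between sub-learners. Ours see only the raw buffers, and Appendix A shows that this is enough.
- **Few time scales.** Lu and Hazan (2022) obtain near-optimal adaptive regret from $O(\log\log T)$ experts and a meta-learner. Zhang et al. (2023) use weighted gradient sums on an unbounded domain. Neither method is a bounded function of linear buffers alone. The recursion $n_{j+1}\propto\sqrt{n_j}$ behind our optimal time scales is familiar from batched bandits (Perchet et al., 2016).

## 3 The Dynamic Regret of $k$ Buffers

Our first two theorems show that $\Gamma$ is the right quantity for every set of discount factors.

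**Theorem 3.1 (Dynamic regret of the nested gate).** *For any discount factors, and simultaneously for all $P\in[1,T]$, the nested gate satisfies*
$$\mathcal R(T,P)=O\bigl(k\,\ell^{3/2}\,\Gamma(T,P)\bigr).$$

**Theorem 3.2 (Lower bound for given discount factors).** *Consider an Adam-type learner with sensitivity $\Lambda$, and let $\lambda=\ln(8\Lambda T)$. If $P\ge512k\lambda$, then*
$$\mathcal R(T,P)=\Omega\left(\frac{\Gamma(T,P)}{k\sqrt\lambda}\right).$$

The third theorem says that any $k$ weighted sums must leave one of $k+1$ gaps uncovered.

**Theorem 3.3 (Lower bound for arbitrary weights).** *Let $1=L_0\le L_1\le\dots\le L_{k+1}\le T$ be powers of two. For every $k$-sum learner there is $j\in\{1,\dots,k+1\}$ such that, whenever $4k\le P\le T/L_j$,*
$$\mathcal R(T,P)=\Omega\left(\frac{PL_j}{k^5\sqrt{L_{j-1}}}\right).$$

The nested gate belongs to both classes, with sensitivity $1$. The three proofs are in Appendices A, B and C.

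### 3.1 Benefits of Additional Buffers

We now optimize the time scales. The calculations are in Appendix D. Recall that
$$e_k=\frac{2^k}{2^{k+1}-1}=\frac12+\frac1{2^{k+2}-2}.$$

**Corollary 3.4 (Known path length).** *With $n_j=(T/P)^{e_k(2-2^{1-j})}$ for $1\le j\le k$, the nested gate has*
$$\mathcal R(T,P)=O\bigl(k\,\ell^{3/2}P^{1-e_k}T^{e_k}\bigr).$$
*Conversely:*

- *Every $k$-sum learner has $\mathcal R(T,P)=\Omega(k^{-5}P^{1-e_k}T^{e_k})$ for $P\ge4k$.*
- *Every Adam-type learner with $k$ buffers has $\mathcal R(T,P)=\Omega(k^{-1}\lambda^{-1/2}P^{1-e_k}T^{e_k})$ for $P\ge512k\lambda$.*

In particular, the exponents in Corollary 3.4 of Ahn et al. (2024) are tight. No choice of $\beta$, $\tilde\beta$ and polynomially bounded learning rates improves them. Two buffers, with time scales $(T/P)^{4/7}$ and $(T/P)^{6/7}$, do improve them.

Now let $P=T^a$ with $a\in(0,1)$ fixed. The ratio of $P^{1-e_k}T^{e_k}$ to $\sqrt{PT}$ is $T^{(1-a)/(2^{k+2}-2)}$. Hence **$(1+o(1))\log_2\log T$ buffers are necessary and sufficient** for regret $\sqrt{PT}\operatorname{polylog}T$.

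**Corollary 3.5 (Unknown path length).** *With $n_j=T^{j/(k+1)}$ for $1\le j\le k$, the nested gate has*
$$\mathcal R(T,P)=O\bigl(k\,\ell^{3/2}\,T^{1/(2k+2)}\sqrt{PT}\bigr)\quad\text{for all }P\in[1,T].$$
*Conversely, if $T\ge4k$, then every $k$-sum learner has $\mathcal R(T,P)=\Omega(k^{-5}T^{1/(2k+2)}\sqrt{PT})$ for some $P\in[1,T]$.*

So a polylogarithmic ratio for all $P$ at once takes **$\Theta(\log T/\log\log T)$ buffers**, where the constants depend on the power of the logarithm.

### 3.2 Proof Sketch

The upper bound passes through the discounted regret
$$R_{t;\gamma}(u)=\sum_{s\le t}\gamma^{t-s}v_s(\Delta_{s-1}-u).$$

1. We show that $R_{t;\gamma_j}=O(\sqrt{\ell n_j})$ for every retained $j$, where $\gamma_j=1-1/(2n_j)$. The difficulty is that one gradient moves all the buffers together. Discounting at half the rate of buffer $j$ leaves enough slack to pay for this interaction.
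2. We convert these bounds into a dynamic regret bound. After a change point, the bound at scale $j$ protects the learner until the bound at scale $j+1$ has forgotten the past.

Theorem 3.2 rests on an entropy budget. On average, a bounded linear state can absorb information only as fast as it contracts volume. Slow buffers therefore know little about recent gradients. Similar bookkeeping underlies the data-rate theorems of control theory (Nair and Evans, 2004). Theorem 3.3 combines a dimension count with Le Cam's two-point method.

## 4 Implications for Optimization

Let $F$ be continuously differentiable. Let $\mathbf g_t$ be an unbiased stochastic gradient at a uniformly random point of the segment $[\mathbf w_{t-1},\mathbf w_t]$. Then
$$\mathbb E F(\mathbf w_T)-F(\mathbf w_0)=\mathbb E\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\Delta_{t-1}\rangle$$
(Cutkosky et al., 2023; see also Ahn et al., 2024, Theorem 4.1). Our upper bounds hold for every loss sequence, so we may apply Corollary 3.4 to each coordinate.

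**Corollary 4.1.** *Suppose $\|\mathbf g_t\|_\infty\le G$. On each coordinate $i$, run the nested gate of Corollary 3.4 on $\mathbf g_t[i]/G$ and multiply its output by $D$. Let $\mathbf u_{0:T-1}$ be any sequence in $[-D,D]^d$, possibly depending on the run, whose coordinates have path length at most $DP$. Then*
$$\mathbb EF(\mathbf w_T)-F(\mathbf w_0)\le\mathbb E\sum_{t=1}^T\langle\mathbf g_t,\mathbf u_{t-1}\rangle+O\bigl(dDG\,k\,\ell^{3/2}P^{1-e_k}T^{e_k}\bigr).$$

Our lower bounds concern regret only. They do not limit the rate of finding stationary points, for which a clipped variant of Adam is already optimal (Ahn and Cutkosky, 2024).

## 5 Conclusion and Discussion

For bounded coordinate-wise updates, the value of a set of momentum buffers is determined by its most costly gap between time scales. Each additional buffer roughly halves the distance from the best regret exponent to $1/2$. Several questions remain.

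- **Logarithmic factors.** The upper and lower bounds differ by powers of $k$ and $\log T$.
- **Scale-free gates.** The nested gate uses a known bound on the gradients. It would be closer to Adam to set the thresholds from second moments.
- **Other domains.** Our upper bound uses the order of the real line, so it applies to boxes. We make no claim about general convex domains.

## A Analysis of the Nested Gate

Until Section A.4, indices refer to retained buffers. Write $\delta_j=1/n_j\le1/2$. The retention rule gives

$$
\theta_j\ge20\ell,\qquad\sum_{l>j}\frac{\theta_j}{\theta_l}\le\frac1{49},\qquad\delta_l\theta_l\le\frac{\delta_j\theta_j}{50}\quad(l>j).\tag{A.1}
$$

Where $0<\varphi<1$, put $y=T^{6x-4}$. There $\varphi'=6y/(1+y)$ and $\ell\varphi=\ln(1+y)-\ln(1+1/T)$. Since $y/(1+y)\le\ln(1+y)$, almost everywhere

$$
0\le a_j'\le\frac6{\theta_j}\min\Bigl\{1,\ \ell a_j+\frac1T\Bigr\}.\tag{A.2}
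$$

Let $q_j=1-f_j$. At most one of $a_j(x_j)$ and $a_j(-x_j)$ is nonzero, so (2.1) is a convex combination of $1$, $-1$ and $f_{j+1}$. By downward induction, $f_j$ is odd and the following hold.

- **(P1)** $q_j\in[0,2]$ depends only on $x_j,\dots,x_r$. It equals $0$ if $x_j\ge\theta_j$, and $2$ if $x_j\le-\theta_j$.
- **(P2)** As a function of $x_l$, $q_j$ is nonincreasing and $(12/\theta_l)$-Lipschitz. It is constant on each of $(-\infty,-\theta_l]$ and $[\theta_l,\infty)$.

Put $b_i(\mathbf x)=a_i(x_i)q_{i+1}(\mathbf x)$. Then $f_i-f_{i+1}=b_i(\mathbf x)-b_i(-\mathbf x)$, so for every $j$,

$$
q_1(\mathbf x)=q_j(\mathbf x)-\sum_{i<j}\bigl(b_i(\mathbf x)-b_i(-\mathbf x)\bigr).\tag{A.3}
$$

The next two lemmas treat the two kinds of terms in (A.3). In both, $\mathbf x$ is a state with $|x_l|\le n_l$ for all $l$, as holds for every $\mathbf m_t$. The incoming loss is $v\in[-1,1]$, and the next state $\mathbf x'$ has $x_l'=(1-\delta_l)x_l+v$. We write $\mathbf 1$ for the all-ones vector.

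### A.1 Overriding the Slower Buffers Is Almost Free

**Lemma A.1.** *Let $\Phi_i(\mathbf x)=\int_{-\infty}^0b_i(\mathbf x+s\mathbf 1)\,ds$. Then $\Phi_i\ge0$, $\Phi_i(\mathbf 0)=0$, and*
$$\Phi_i(\mathbf x')\le(1-\delta_i/2)\Phi_i(\mathbf x)+v\,b_i(\mathbf x)+4/T.$$

*Proof.* The first two claims are immediate. Drop the index $i$, and write $z=x_i$, $z'=x_i'$ and $d=\delta z$. If $z\le\theta/2-1$, then $z'\le\theta/2$, so $\Phi(\mathbf x')$, $\Phi(\mathbf x)$ and $b(\mathbf x)$ all vanish. We may therefore assume $z\ge\theta/4$, and hence $0<d\le1$.

**Step 1: The slower buffers.** The function $H(y)=q_{i+1}(\mathbf x+y\mathbf 1)$ is nonincreasing. We claim that for $s>-z'$,

$$
q_{i+1}(\mathbf x'+s\mathbf 1)\le H(s+v-d/2).\tag{A.4}
$$

Fix $l>i$. If $\delta_lx_l\le d/2$, then $x_l'+s\ge x_l+s+v-d/2$. Otherwise $x_l>n_lz/(2n)$, and

$$
x_l'+s>(1-\delta_l)x_l-(1-\delta)z\ge\Bigl(\frac{n_l}{4n}-1\Bigr)z\ge\frac{n_l\theta}{32n}=\frac{\sqrt{n_l/n}}{32}\,\theta_l\ge\theta_l .
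$$

So each relevant coordinate on the left of (A.4) either dominates its counterpart on the right or is at least $\theta_l$. Now (P2) gives (A.4).

Since $a(z'+s)=0$ for $s\le-z'$, the substitution $y=s+v-d/2$ yields

$$
\Phi(\mathbf x')\le\int_{-\infty}^0a(z-d/2+y)H(y)\,dy+\int_0^{v-d/2}a(z-d/2+y)H(y)\,dy.\tag{A.5}
$$

**Step 2: The first integral.** Let $A(y)=\int_{-\infty}^ya$. This function is convex and nondecreasing, and it vanishes on $(-\infty,0]$. For $0\le y\le z$,
$$A(y-d/2)\le A\bigl((1-\delta/2)y\bigr)\le(1-\delta/2)A(y).$$
For $y<0$, both ends of this inequality are zero.

On $(-\infty,0]$ we can write $H(y)=\nu([y,0])$ for a finite measure $\nu\geq 0$. By Fubini's theorem, the first integral in (A.5) equals

$$
\int A(z+\zeta-d/2)\,\nu(d\zeta)\le(1-\delta/2)\int A(z+\zeta)\,\nu(d\zeta)=(1-\delta/2)\Phi(\mathbf x).
$$

**Step 3: The second integral.** As $H$ is nonincreasing, replacing $H(y)$ by $H(0)$ can only increase this integral, whatever the sign of $v-d/2$.

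Let $\psi=\ell a+1/T$. By (A.1) and (A.2), $0\le\psi'\le0.3\psi$, so $\psi\le2\psi(z)$ on $[z-2,z+2]$. On that interval, (A.2) gives $|a-a(z)|\le24\psi(z)/\theta$. The argument of $a$ in the integral stays in this interval, and $|v-d/2|\le3/2$. Hence

$$
\int_0^{v-d/2}a(z-d/2+y)\,dy\le va(z)+\Bigl(\frac{36\ell}\theta-\frac d2\Bigr)a(z)+\frac{36}{\theta T}\le va(z)+\frac2T.
$$

The last step uses $d/2\ge\theta/(8n)=50\ell/\theta$. Multiplying by $H(0)\in[0,2]$ gives at most $v\,b(\mathbf x)+4/T$. ∎

### A.2 Deferring to the Slower Buffers Is Cheap

**Lemma A.2.** *Let $\Psi_j(\mathbf x)=\int_0^\infty q_j(\mathbf x+s\mathbf 1)\,ds$. Then $\Psi_j\ge0$, $\Psi_j(\mathbf 0)\le2\theta_j$, and*
$$\Psi_j(\mathbf x')+v\,q_j(\mathbf x)\le(1-\delta_j/2)\Psi_j(\mathbf x)+9\delta_j\theta_j.$$

*Proof.* Drop the index $j$, and write $z=x_j$ and $z_-=\max\{-z,0\}$. By (P1),

$$
0\le\Psi(\mathbf x)\le2(z_-+\theta),\tag{A.6}
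$$

which gives the first two claims. Let $\bar{\mathbf x}=\mathbf x'-v\mathbf 1$ and $\tilde{\mathbf x}=\mathbf x-\delta z\mathbf 1$. Both have $j$-th coordinate $\bar z=(1-\delta)z$, and both are within $1$ of $\mathbf x$ in every coordinate.

**Step 1: The new loss.** By (P2) and (A.1), $|q(\bar{\mathbf x}+s\mathbf 1)-q(\mathbf x)|\le25/\theta\le\delta\theta$ for $|s|\le1$. Therefore

$$
\Psi(\mathbf x')=\Psi(\bar{\mathbf x})-\int_0^vq(\bar{\mathbf x}+s\mathbf 1)\,ds\le\Psi(\bar{\mathbf x})-vq(\mathbf x)+\delta\theta .
$$

If $\bar z\ge\theta$, then $\Psi(\bar{\mathbf x})=0$ and we are done. So assume $z\le2\theta$, which implies $|z|\le z_-+2\theta$.

**Step 2: The decay of buffer $j$.** We have $\Psi(\tilde{\mathbf x})=\Psi(\mathbf x)-\int_0^{-\delta z}q(\mathbf x+s\mathbf 1)\,ds$. The integral is:

- equal to $2\delta z_-$ if $z\le-2\theta$, by (P1);
- nonnegative if $-2\theta<z\le0$;
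- at least $-4\delta\theta$ if $0<z\le2\theta$.

In every case, $\Psi(\tilde{\mathbf x})\le\Psi(\mathbf x)-2\delta z_-+4\delta\theta$.

**Step 3: The slower buffers.** By (P1), the difference $q(\bar{\mathbf x}+s\mathbf 1)-q(\tilde{\mathbf x}+s\mathbf 1)$ vanishes unless $|\bar z+s|<\theta$. Such $s\ge0$ fill an interval of length at most $2\theta$, and they satisfy $s\le|z|+\theta$.

Change the coordinates $l>j$ one at a time. By (P2), coordinate $l$ contributes only if $|x_l+s|\le\theta_l+1$. In that case $|x_l|\le2\theta_l+|z|$, so by (A.1),
$$|\bar x_l-\tilde x_l|\le\delta|z|+\delta_l|x_l|\le\delta(2|z|+\theta).$$
It follows that

$$
\Psi(\bar{\mathbf x})-\Psi(\tilde{\mathbf x})\le2\theta\sum_{l>j}\frac{12}{\theta_l}\,\delta(2|z|+\theta)\le\delta\Bigl(|z|+\frac\theta2\Bigr)\le\delta z_-+\frac52\delta\theta .
$$

Adding the three steps gives $\Psi(\mathbf x')+vq(\mathbf x)\le\Psi(\mathbf x)-\delta z_-+8\delta\theta$. Finally, $z_-\ge\Psi(\mathbf x)/2-\theta$ by (A.6). ∎

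**Theorem A.3 (Discounted regret at every retained scale).** *Let $\gamma_j=1-\delta_j/2$. For all $j\le r$, $t\le T$ and $u=\pm1$, the nested gate has $R_{t;\gamma_j}(u)\le22\theta_j$.*

*Proof.* The rule is odd, so it suffices to treat $u=-1$. The regret in round $t$ is then $v_tq_1(\mathbf m_{t-1})$. Define
$$V(\mathbf x)=\Psi_j(\mathbf x)+\sum_{i<j}\bigl(\Phi_i(\mathbf x)+\Phi_i(-\mathbf x)\bigr)\ge0.$$
Apply Lemma A.2 to $(\mathbf x,v)$, and Lemma A.1 to both $(\mathbf x,v)$ and $(-\mathbf x,-v)$. By (A.3), and since $\gamma_i\le\gamma_j$ for $i<j$,

$$
V(\mathbf x')+vq_1(\mathbf x)\le\gamma_jV(\mathbf x)+9\delta_j\theta_j+\frac{8(j-1)}T\le\gamma_jV(\mathbf x)+10\delta_j\theta_j .
$$

The last step uses $j-1\le\ell$ and $\delta_j\theta_j\ge20\sqrt{\ell/T}\ge20\ell/T$.

Hence $S_t=R_{t;\gamma_j}(-1)+V(\mathbf m_t)$ satisfies $S_0\le2\theta_j$ and $S_t\le\gamma_jS_{t-1}+10\delta_j\theta_j$. This gives $S_t\le22\theta_j$. ∎

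### A.3 A Multi-Scale Discounted-to-Dynamic Conversion

The following result holds for any learner. It uses the summation identity in Lemma B.5 of Ahn et al. (2024) at several scales in succession.

**Theorem A.4.** *Let $1<N_1\le\dots\le N_r$ and $B_1,\dots,B_r\ge2$. Suppose that $R_{t;1-1/N_j}(\pm1)\le B_j$ for all $j\le r$ and $t\le T$. Put $K_j=\lceil\ell N_j\rceil$, $K_{r+1}=\infty$ and $B_0=N_0=1$. Then every comparator of path length at most $P$ satisfies*
$$R_T(u_{0:T-1})\le2\sum_{j=0}^r\frac{B_j}{N_j}\min\bigl\{T,(1+P/2)K_{j+1}\bigr\}.$$

*Proof.* **Step 1: Intervals.** Let $M(\tau)\ge0$ be the largest regret against a fixed $u=\pm1$ on a possibly empty interval of length at most $\tau$.

Fix $j\geq 1$ and drop the index. Write $\gamma=1-1/N$, $\rho_t=v_t(\Delta_{t-1}-u)$ and $Q_t=R_{t;\gamma}(u)$. Take an interval $(a,a+\tau]$ with $\tau\ge K$. Sum the identity $\rho_t=Q_t-\gamma Q_{t-1}$ over $(a+K,a+\tau]$, and expand $Q_{a+K}$ back to time $a$. This gives

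$$
\sum_{t=a+1}^{a+\tau}\rho_t=\sum_{s=1}^K(1-\gamma^{K-s+1})\rho_{a+s}-\gamma^{K+1}Q_a+\gamma Q_{a+\tau}+\frac1N\sum_{t=a+K+1}^{a+\tau}Q_t .
$$

The weights in the first sum lie in $[0,1]$ and decrease with $s$. By Abel summation, that sum is at most $M(K)$. The second term is at most $2$, because $|Q_a|\le2T$ and $\gamma^K\le1/T$. The last two terms total at most $B+(\tau-K)B/N\le\tau B/N$. Since $2\le\tau B/N$, we obtain
$$M(\tau)\le M(K_j)+2\tau B_j/N_j\qquad\text{for }\tau\ge K_j.$$
Iterate this downward in $j$, and finish with the trivial bound $M(\tau)\le2\tau$. The result is

$$
M(\tau)\le2\sum_{j=0}^r\frac{B_j}{N_j}\min\{\tau,K_{j+1}\}.\tag{A.7}
$$

**Step 2: Moving comparators.** Draw $y$ uniformly from $[-1,1]$, and let $u_t^y=\operatorname{sign}(u_t-y)$. Then $\mathbb Eu_t^y=u_t$. The number $Z$ of constant pieces of $u^y$ satisfies $\mathbb EZ\le1+P/2$. Summing (A.7) over these pieces gives
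$$R_T(u^y_{0:T-1})\le2\sum_{j=0}^r\frac{B_j}{N_j}\min\{T,ZK_{j+1}\}.$$
Regret is affine in the comparator. Taking expectations and applying Jensen's inequality proves the claim. ∎

### A.4 Proof of Theorem 3.1

Let $n_j$ again denote the original time scales and $\hat n_i$ the retained ones, with $\hat n_0=1$ and $\hat n_{r+1}=\infty$. Set $X_i=\min\{T,P\hat n_{i+1}\}/\sqrt{\hat n_i}$. By Theorem A.3, we may apply Theorem A.4 with $N_i=2\hat n_i$ and $B_i=440\sqrt{\ell\hat n_i}$. Hence

$$
\mathcal R(T,P)=O\Bigl(\ell X_0+\ell^{3/2}\sum_{i=1}^rX_i\Bigr).
$$

For $i\ge1$, let $j$ be the largest index with $n_j<2500\hat n_i$. Either $n_{j+1}=\hat n_{i+1}$, or both exceed $T$. Since $P\geq1$, in both cases $\min\{T,P\hat n_{i+1}\}=\min\{T,Pn_{j+1}\}$. Thus $X_i\le50\Gamma$.

The same argument, with the largest $j\ge0$ such that $n_j<2\ell$, gives $X_0\le\sqrt{2\ell}\,\Gamma$. As $r\le k$, the theorem follows. ∎

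## B Proof of Theorem 3.2

Let $j$ attain the maximum in $\Gamma$, so that $n_j<\infty$. In this appendix and the next, we construct a random instance with large expected regret. After the active rounds, the losses are zero and the comparator stays put.

Suppose first that $n_{j+1}<512k$, so that $\Gamma\le512kP$. Use $\lceil P/2\rceil$ independent fair signs as losses, with $u_{t-1}=-v_t$. The path length is at most $P$ and the expected regret is at least $P/2$, which suffices. From now on, $n_{j+1}\ge512k$.

**Step 1: The instance.** Set

$$
T'=\Bigl\lfloor\min\Bigl\{T,\frac{Pn_{j+1}}{512k}\Bigr\}\Bigr\rfloor,\qquad p=\frac P{8T'}\le\frac14,\qquad w=\lceil\lambda n_j\rceil,\qquad\mu=\frac1{\sqrt{32w}} .
$$

Let $J_1,\dots,J_{T'}$ be independent Bernoulli$(p)$ variables, and let $\sigma_1$ be a fair sign. If $J_t=1$, then $\sigma_{t+1}$ is a fresh fair sign. Otherwise $\sigma_{t+1}=\sigma_t$. Given $J$ and $\sigma$, the losses $v_1,\dots,v_{T'}\in\{\pm1\}$ are independent with means $\mu\sigma_t$.

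If $2\sum_tJ_t\le P$, take $u_{t-1}=-\sigma_t$. Otherwise take $u\equiv0$. The first event has probability at least $3/4$ by Markov's inequality. Therefore

$$
\mathbb ER_T\ge\mu\Bigl(\frac34T'-\sum_{t=0}^{T'-1}\bigl|\mathbb E\,\sigma_{t+1}\Delta_t\bigr|\Bigr).\tag{B.1}
$$

**Step 2: The entropy budget of the slow buffers.** Let $\epsilon=1/(8\Lambda)$. Let $U_{j+1},\dots,U_k$ be uniform on $[-\epsilon,\epsilon]$, independent of each other and of the instance. Define
$$Y_s=\bigl(\mathbf m_s[i]+\beta_i^sU_i\bigr)_{i>j}.$$
Writing $I$ for mutual information, we claim that

$$
\sum_{s=1}^{T'}I(\sigma_s;Y_s)\le\frac{T'}{16}.\tag{B.2}
$$

This is trivial if $j=k$. Otherwise $Y_s=AY_{s-1}+v_s\mathbf 1$, where $A=\operatorname{diag}(\beta_i)_{i>j}$. Put $\kappa=-\ln\det A$. Since $n_{j+1}\geq2$, we have $0\le\kappa\le2k/n_{j+1}$.

Condition on $J$. Let $\iota_s(J)$ be the mutual information of $\sigma_s$ and $Y_s$ under the conditional law, and let $h$ denote differential entropy under that law. Each $Y_s$ is a finite mixture of uniform distributions on boxes, so these entropies are finite.

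Let $t_1<\dots<t_N$ be the times with $J_t=1$, and put $t_0=0$. The signs and losses in the block $(t_{b-1},t_b]$ are independent of $Y_{t_{b-1}}$. Moreover, $Y_{t_b}$ equals $A^{t_b-t_{b-1}}Y_{t_{b-1}}$ plus a function of the losses in the block. By data processing,

$$
\iota_{t_b}(J)\le h(Y_{t_b})-h\bigl(Y_{t_b}\mid v_{t_{b-1}+1:t_b}\bigr)=h(Y_{t_b})-h(Y_{t_{b-1}})+\kappa(t_b-t_{b-1}).
$$

The entropies telescope. The vector $Y_0$ is uniform on a cube of side $2\epsilon$, and every $Y_s$ lies in a cube of side $4T$. Hence

$$
\sum_{s\le T'}J_s\,\iota_s(J)\le k\ln\frac{2T}\epsilon+\kappa T'\le2k\lambda+\frac{2kT'}{n_{j+1}}\le\frac P{128}.
$$

The quantity $\iota_s(J)$ depends only on $J_1,\dots,J_{s-1}$, so $\mathbb E[J_s\iota_s]=p\,\mathbb E\iota_s$. Also $I(\sigma_s;Y_s)\le\mathbb E\iota_s$, because $\sigma_s$ is independent of $J$. Taking expectations and dividing by $p$ proves (B.2).

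**Step 3: What the learner can see.** Let $w<t<T'$ and $s=t-w$. For every $i$, the buffer $\mathbf m_t[i]$ equals $\beta_i^w\mathbf m_s[i]$ plus a function of $v_{s+1:t}$.

- For $i\le j$, we have $|\beta_i^w\mathbf m_s[i]|\le e^{-\lambda}T=\epsilon$.
- For $i>j$, the vector $Y_s$ determines $\mathbf m_s[i]$ up to $\epsilon$.

All magnitudes equal $1$. So $\Delta_t$ is within $\Lambda\epsilon=1/8$ of a $[-1,1]$-valued function of $O_t=(Y_s,v_{s+1:t})$.

By the chain rule,
$$I(\sigma_{t+1};O_t)=I(\sigma_{t+1};Y_s)+I(\sigma_{t+1};v_{s+1:t}\mid Y_s).$$
The first term is at most $I(\sigma_s;Y_s)$, by the Markov property of $\sigma$. For the second, the $w$ losses have entropy at most $w\ln2$. Given $Y_s$ and all of $\sigma$, they are independent signs with means $\pm\mu$, so their conditional entropy is at least $w(\ln2-\mu^2)$. The second term is thus at most $w\mu^2=1/32$.

Pinsker's inequality and the bound $\sqrt{2x}\le\frac18+4x$ now give

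$$
|\mathbb E\,\sigma_{t+1}\Delta_t|\le\frac18+\sqrt{2I(\sigma_{t+1};O_t)}\le\frac38+4I(\sigma_s;Y_s).
$$

For $t\le w$, the same argument with $O_t=v_{1:t}$ gives the bound $3/8$.

By (B.2), the sum in (B.1) is at most $5T'/8$. Hence
$$\mathbb ER_T\ge\frac{\mu T'}8=\Omega\left(\frac{\min\{T,Pn_{j+1}\}}{k\sqrt{\lambda n_j}}\right).\qquad∎$$

## C Proof of Theorem 3.3

**Step 1: Labeling the rounds.** For each level $i=1,\dots,k+1$, cut the positive integers into consecutive blocks of length $L_i$. These partitions are nested. Blocks of different levels count as different even when they coincide as sets.

For a round $t$, let $B_i(t)$ be its block at level $i$. Let $\mathbf e_i\in\mathbb R^{t-1}$ be the indicator vector of $B_i(t)\cap[1,t-1]$. Since $W_{t-1}$ has $k$ rows, there is a nonzero $c\in\mathbb R^{k+1}$ with

$$
W_{t-1}\sum_{i=1}^{k+1}c_i\mathbf e_i=0.\tag{C.1}
$$

Put $s_i=\sum_{l\ge i}c_l$. Label round $t$ with an index $j$ that maximizes $|s_j|$, and rescale $c$ so that $s_j=1$. Then $|c_i|\le2$ for all $i$. The vector $\sum_{i<j}c_i\mathbf e_i$ has at most $L_{j-1}$ nonzero entries. Each has the form $s_i-s_j$, and so is at most $2$ in absolute value.

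Some label $j$ is carried by at least $T/(4k)$ of the first $\lceil T/2\rceil$ rounds. Fix this $j$, which does not depend on $P$.

Given $4k\le P\le T/L_j$, let $E=\lceil P/4\rceil$, and cut time into windows of length $EL_j\le T$. The windows contained in $[1,T]$ cover the first $\lceil T/2\rceil$ rounds. So one of them, call it $\mathcal W$, contains at least $EL_j/(4k)$ rounds labeled $j$.

**Step 2: The instance.** To each block $B$ of level at least $j$ that meets $\mathcal W$, attach an independent variable $\sigma_B$. It is uniform on $[-1,1]$ at level $j$, and uniform on $[-\frac1{2k},\frac1{2k}]$ at higher levels. Up to the end of $\mathcal W$, set

$$
z_t=\sum_{B\ni t}\sigma_B,\qquad v_t=\mu z_t+\frac{\zeta_t}2,\qquad\mu=\frac1{4\sqrt{L_{j-1}}}.
$$

Here the $\zeta_t$ are further independent variables, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Since $|z_t|\le3/2$, we have $|v_t|\le1$.

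Take $u_{t-1}=-\operatorname{sign}(z_t)$. On the initial stretch where the sum defining $z_t$ is empty, copy the first value that follows.

A chosen block that starts before $\mathcal W$ has level above $j$ and contains the first round of $\mathcal W$. There are at most $k$ such blocks. The comparator therefore switches at most $k+E-1$ times, and its path length is at most $2k+P/2\le P$.

The expected regret in round $t$ is $\mu\,\mathbb E\mathcal L_t$, where
$$\mathcal L_t=|z_t|+z_t\Delta_{t-1}\ge0.$$

**Step 3: An invisible shift.** Fix a round $t\in\mathcal W$ labeled $j$, and let $\epsilon=1/(8k^2)$. Let $\omega$ collect all the $\sigma_B$ together with $\zeta_1,\dots,\zeta_{t-1}$, and let $\varrho$ be its density. Define a translation $\omega\mapsto\omega'$ as follows:

- add $\epsilon c_i$ to $\sigma_{B_i(t)}$ for each $i\ge j$;
- add $\mathbf h=2\mu\epsilon\sum_{i<j}c_i\mathbf e_i$ to $\zeta_{1:t-1}$.

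This adds $\mu\epsilon\sum_ic_i\mathbf e_i$ to $v_{1:t-1}$. By (C.1), it leaves $\Delta_{t-1}$ unchanged, while it increases $z_t$ by $\epsilon s_j=\epsilon$. On the set $S=\{-3\epsilon/4\le z_t\le-\epsilon/4\}$, we thus have
$$\mathcal L_t(\omega)+\mathcal L_t(\omega')\ge\frac\epsilon4(1-\Delta_{t-1})+\frac\epsilon4(1+\Delta_{t-1})=\frac\epsilon2.$$
Translations preserve Lebesgue measure, so

$$
2\,\mathbb E\mathcal L_t\ge\frac\epsilon2\int_S\min\{\varrho(\omega),\varrho(\omega')\}\,d\omega.\tag{C.2}
$$

The density is a product, and $S$ involves only the $\sigma_B$. So the integral is at least the product of the corresponding overlaps for $\zeta$ and for $\sigma$.

*The overlap for $\zeta$.* We have $\|\mathbf h\|_2\le4\mu\epsilon\sqrt{L_{j-1}}=\epsilon$. The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products. Hence the shift moves the law of $\zeta$ by at most $\pi\epsilon/2<1/2$ in total variation, and the overlap is at least $1/2$.

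*The overlap for $\sigma$.* With probability at least $1-k\cdot2k\epsilon=3/4$, the shifted variables of level above $j$ all remain in their range. Given these variables, $S$ confines $\sigma_{B_j(t)}$ to an interval of length $\epsilon/2$ inside $[-5/8,5/8]$. This interval has probability $\epsilon/4$, and it remains inside $[-1,1]$ after the shift. The overlap is therefore at least $3\epsilon/16$.

Now (C.2) gives $\mathbb E\mathcal L_t\ge\epsilon^2/64$. Every other round contributes a nonnegative amount, so

$$
\mathbb ER_T\ge\mu\cdot\frac{EL_j}{4k}\cdot\frac{\epsilon^2}{64}=\Omega\left(\frac{PL_j}{k^5\sqrt{L_{j-1}}}\right).\qquad∎
$$

## D Benefits of Additional Buffers

### D.1 Proof of Corollary 3.4

Let $N=T/P$ and $Q=N^{e_k}$, so that the target rate is $PQ$. Define $\nu_j=Q^{2-2^{1-j}}$ for $0\le j\le k+1$. Then
$$\nu_0=1,\qquad\nu_{j+1}=Q\sqrt{\nu_j},\qquad\nu_{k+1}=N.$$
With $n_j=\nu_j$ for $j\le k$, every term of $\Gamma$ equals $PQ$. Theorem 3.1 gives the upper bound.

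For $k$-sum learners, let $L_j$ be the largest power of two not exceeding $\nu_j$. Then $L_j\le T/P$ and $L_j/\sqrt{L_{j-1}}\ge Q/2$ for every $j\geq1$. Theorem 3.3 gives the claim.

For Adam-type learners, take arbitrary time scales and let $X=\Gamma/P\ge1$. Let $i\le k$ be the first index with $n_{i+1}\ge N$. By the definition of $\Gamma$, we have $n_{j+1}\le X\sqrt{n_j}$ for $j<i$, and $N\le X\sqrt{n_i}$. Induction gives
$$N\le X^{2-2^{-i}}\le X^{1/e_k}.$$
Hence $\Gamma\ge PQ$, and Theorem 3.2 applies. ∎

### D.2 Proof of Corollary 3.5

Take $n_j=T^{j/(k+1)}$. For $j<k$, we have $\min\{T,Pn_{j+1}\}\le\sqrt{PTn_{j+1}}$, so the $j$-th term of $\Gamma$ is at most $T^{1/(2k+2)}\sqrt{PT}$. The last term is $T/\sqrt{n_k}=T^{1/(2k+2)}\sqrt T$, which is no larger. Theorem 3.1 gives the upper bound.

For the lower bound, let $L_j$ be the largest power of two not exceeding $(T/4k)^{j/(k+1)}$. Take the index $j$ from Theorem 3.3, and set $P=T/L_j\ge4k$. Then

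$$
\mathcal R(T,P)=\Omega\Bigl(k^{-5}\sqrt{PT}\,\sqrt{L_j/L_{j-1}}\Bigr)=\Omega\Bigl(k^{-5}\,T^{1/(2k+2)}\sqrt{PT}\Bigr),
$$

where the last step uses $(4k)^{1/(2k+2)}\le2$. ∎
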